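# Pseudo Posterior Contraction Under Second-Order Conditions on the Sampling Design: A Necessary and Sufficient Condition on the Model and Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The sampling-weighted pseudo posterior is a standard tool for Bayesian inference from informative samples. Its contraction theorem, due to Savitsky and Toth, restricts the design through marginal and pairwise inclusion probabilities and restricts the model through metric entropy. We determine which models and priors such design conditions can support. We define a bracketing functional and prove that it equals, within a factor of 54, the worst-case probability of a large pseudo posterior numerator. This gives a necessary and sufficient replacement for the entropy and sieve conditions. The resulting contraction theorem needs only a variance bound on the design, so weights may be unbounded and the sampling fraction may vanish. For Hölder models we find the exact rate guaranteed over all priors. It is minimax if and only if the smoothness exceeds $1/2$, so the original theorem is false as stated. Bounded Gaussian process priors nevertheless keep their usual rates at every smoothness, and tempered Dirichlet process mixtures adapt up to logarithms.

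## 1 Introduction

Survey designs often select units in a way that depends on the response. A population model fitted to such a sample without adjustment is biased. The pseudo posterior corrects for this by raising each sampled likelihood term to a power proportional to the inverse inclusion probability $1/\pi_i$. Analysts rarely know more about a design than its marginal and pairwise inclusion probabilities, $\pi_i$ and $\pi_{ij}$, so guarantees that use only these quantities are especially useful.

The main theorem of Savitsky and Toth (2016) asserts such a guarantee. For a population of size $N$, it claims Hellinger contraction at rate $\xi$ under six conditions:

- **(A1)** a sieve has local metric entropy at most $N\xi^2$;
- **(A2)** the prior mass outside the sieve is exponentially small in $N\xi^2$;
- **(A3)** a Kullback–Leibler neighborhood of radius $\xi$ has prior mass at least $e^{-CN\xi^2}$;
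- **(A4)** $\pi_i\ge 1/\gamma$;
- **(A5)** $|\pi_{ij}/(\pi_i\pi_j)-1|\le C_3/N$ for $i\ne j$;
- **(A6)** the sampling fraction has a limit in $(0,1)$.

Their bound on the numerator uses the inequality $p/p_0\le1$, which does not hold for distinct densities. Proposition 4.1 below shows that the conclusion itself can fail. This article finds the condition that must replace (A1) and (A2), and does so for a much larger class of designs than (A4)–(A6) allow.

### 1.1 Examples

Let $\delta_i$ be the inclusion indicator of unit $i$. Our only assumption on the design is that, given the population,

$$\operatorname{Var}\Big(\sum_i a_i\delta_i/\pi_i\Big)\le\sum_i\lambda_ia_i^2\quad\text{for all }a\in\mathbb R^N. \tag{1}$$

By convention $\lambda_i\ge2/\pi_i$.

*Example 1:* Every design satisfies (1) with $\lambda_i=2/\pi_i+\sum_{j\ne i}|\pi_{ij}/(\pi_i\pi_j)-1|$, because $2|a_ia_j|\le a_i^2+a_j^2$. Under (A4) and (A5), $\lambda_i\le2\gamma+C_3$.

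*Example 2:* Many proportional-to-size designs have $\pi_{ij}\le\pi_i\pi_j$, but have very small $\pi_i$ for small units. The covariance matrix $V$ of the weights then satisfies $a^\top Va\le2\sum V_{ii}a_i^2-|a|^\top V|a|$. Hence $\lambda_i=2/\pi_i$ works.

*Example 3:* Suppose selections are uncorrelated between clusters of at most $b$ units, $b\ge2$, and arbitrary within clusters. Then $\lambda_i=b/\pi_i$ works, and $b$ may grow.

*Example 4:* Label $N=2^k-1$ units by the nonzero vectors of $\mathbb F_2^k$, in a way that may depend on the responses. Draw $y\in\mathbb F_2^k$ uniformly and select the units whose label has inner product $1$ with $y$. Then $\pi_i=1/2$ and $\pi_{ij}=1/4$, yet only $N+1$ samples are possible. Thus (A4) and (A5) give no exponential concentration.

### 1.2 Review of Contraction Results Under Informative Sampling

Savitsky and Toth (2016) adapt the testing approach of Ghosal, Ghosh and van der Vaart (2000). Williams and Savitsky (2020) allow $O(N)$ pairs to violate (A5), in which case the $\lambda_i$ of Example 1 have a bounded average. They use the same numerator bound, and Proposition 4.1 applies to their theorem too.

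Han and Wellner (2021) obtain contraction rates from uniform limit theorems for the Horvitz–Thompson process. Popov (2026) shows that their maximal inequality needs a further assumption, and proves it for conditionally sub-Gaussian designs satisfying (A4). That assumption excludes Example 4 and is not determined by $\pi_i$ and $\pi_{ij}$. Chen (2026) shows that low-order inclusion probabilities do not determine asymptotic normality. We keep the design assumption at second order and characterize the models and priors instead.

Our proofs use several established ideas. Upper brackets for likelihood ratios appear in Wong and Shen (1995), and the variational treatment of the prior in Zhang (2006). Duality for Chebyshev bounds goes back to Marshall and Olkin (1960); see also Vandenberghe, Boyd and Comanor (2007). Ramachandra and Natarajan (2020) study sharp bounds for sums of pairwise independent indicators. We pass from fractional weights to actual samples by pipage rounding with a concave potential (Ageev and Sviridenko 2004; Harvey and Olver 2014), a relative of the pivotal method (Deville and Tillé 1998). We cancel correlations with the sine transform of Krivine (1979).

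Section 2 defines the pseudo posterior and Section 3 states the main result. Section 4 applies it to three nonparametric problems, and Section 5 discusses its scope. Proofs are in the Appendix.

## 2 Pseudo Posterior Under Informative Sampling

All objects may depend on an index $\nu\to\infty$, which we suppress. The population values $X_1,\dots,X_N$ are independent with densities $p_{0,i}$. A member $P$ of the model space $\mathcal P$ specifies finite, jointly measurable densities $p_1,\dots,p_N$. The truth $P_0$ belongs to $\mathcal P$, and $\Pi$ is a prior on $\mathcal P$.

Let $\mathcal A$ be the σ-field generated by the population and any design variables. A design is a conditional law of $\delta\in\{0,1\}^N$ given $\mathcal A$. The $\pi_i>0$ and the $\lambda_i$ are $\mathcal A$-measurable. Put

$$W_i=\delta_i/\pi_i,\qquad \ell_{P,i}=\log\frac{p_i}{p_{0,i}}(X_i),\qquad \mathbb P^wf=\frac1N\sum_iw_if_i,$$

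with $0\cdot(\pm\infty)=0$. Write $\mathbb P_N$ for $w=\mathbf 1$ and $\mathbb P_N^\pi$ for $w=W$. The pseudo posterior is

$$\Pi^\pi(A)=\frac{Z_\tau(A)}{Z_\tau(\mathcal P)},\qquad Z_\tau(A)=\int_A\exp(\tau\,\mathbb P_N^\pi\ell_P)\,d\Pi(P). \tag{2}$$

An undefined ratio counts as $1$.

The scale $\tau$ may depend on the sample. We fix a deterministic $t$ with $\Pr(t/4\le\tau\le t)\to1$. The theorem of Savitsky and Toth has $\tau=t=N$. Weights normalized to sum to the sample size $n$ correspond to $\tau=nN/\sum_iW_i$.

## 3 Pseudo Posterior Consistency

We measure error by the population Hellinger distance,

$$d_N^2(P,P_0)=\frac1N\sum_i\int(\sqrt{p_i}-\sqrt{p_{0,i}})^2 .$$

Under (A4), the sample-weighted distance used by Savitsky and Toth is at most $\sqrt\gamma\,d_N$, so our upper bounds cover it.

### 3.1 Bracketing functionals

A *bracketing pair* $(\Phi,F)$ consists of vectors $\Phi_1,\dots,\Phi_N$ in a real Hilbert space and an envelope $F\in[0,\infty]^N$. It may depend on the population. Define

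$$\operatorname{size}(\Phi,F)=\frac1{N^2}\sum_i\lambda_i\|\Phi_i\|^2+\sum_i\min\Big(\frac{F_i}N,\pi_i\Big).$$

Write $u_a=(\langle a,\Phi_i\rangle)_{i\le N}$. The *upper mean* of $f\in[-\infty,\infty)^N$ is

$$U(f)=\inf\Big\{\mathbb P_Nu_a+\|a\|+c+\frac1N\sum_i\frac{v_i}{\pi_i}\;:\; f\le u_a+cF+v,\ c>0,\ v\ge0\Big\}.$$

A bracket thus has three parts. The first, $u_a$, is controlled by variances. The second, $cF$, is controlled by means. The remainder $v$ is charged at the largest possible weight.

Let $\mathcal R(A)$ be the set of probability measures $\rho$ on $A$ that have finite relative entropy $\mathrm{KL}(\rho\|\Pi)$ and integrate the positive part of each $\ell_{P,i}$. Put $\ell_\rho=\int\ell_P\,d\rho$. A pair is *valid* for $(A,\eta)$ if

$$U(\ell_\rho)\le\mathrm{KL}(\rho\|\Pi)/t-\eta\quad\text{for all }\rho\in\mathcal R(A). \tag{3}$$

The functional that governs contraction is

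$$\Gamma(A,\eta)=\min\big(1,\ \inf\{\operatorname{size}(\Phi,F):(\Phi,F)\text{ is valid for }(A,\eta)\}\big).$$

It is nondecreasing in $\eta$, and it involves the design only through $(\pi_i,\lambda_i)$. Its expectations are outer expectations. A Hilbert–Schmidt norm takes the place of metric entropy. The entropy term in (3) takes the place of a sieve, since it allows crude brackets on regions of small prior mass.

### 3.2 Main result

Let $\xi\to0$ with $t\xi^2\ge1$, let $r>0$, and set

$$A=\{P:d_N(P,P_0)\ge r\},\qquad B=\Big\{P:-\mathbb E\,\mathbb P_N\ell_P\le\xi^2,\ \ \frac1{N^2}\sum_i\mathbb E[\lambda_i\ell_{P,i}^2]\le\xi^4\Big\}.$$

**(B1)** (Bracketing condition) For every constant $C>0$, $\ \mathbb E\,\Gamma(A,C\xi^2)\to0$.

**(B2)** (Prior mass near the truth) For some constant $C_0$, $\ \Pi(B)\ge e^{-C_0t\xi^2}$.

**(B3)** (Variance bound) The design has marginal inclusion probabilities $\pi_i$ and satisfies (1).

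When $t=N$ and $N\xi^2\to\infty$, conditions (A3)–(A5) imply (B2) and (B3). We require no lower bound on the $\pi_i$, no asymptotic factorization and no positive sampling fraction.

Call a prior $\widetilde\Pi$ a *variant* of $\Pi$ if $\widetilde\Pi\le e^{C't\xi^2}\Pi$ on $A$ for some constant $C'$. A variant is unrestricted near the truth, and $\Pi$ is a variant of itself.

**Theorem 3.1.**

*(i) Under (B3), for every $\eta\ge4\xi^2$,*

$$\mathbb E\,\Pi^\pi(A)\le\mathbb E\,\Gamma(A,\eta)+\frac{24\xi^4}{\eta^2}+\frac{e^{-t\eta/8}}{\Pi(B)}+\Pr(\tau\notin[t/4,t]). \tag{4}$$

*(ii) If (B1) holds, then $\mathbb E\,\widetilde\Pi^\pi(A)\to0$ for every variant $\widetilde\Pi$ satisfying (B2) and every design satisfying (B3).*

*(iii) Conversely, let $\tau=t$ and $\pi_i\le1/2$ for all $i$. If (B1) fails, then $\limsup\mathbb E\,\widetilde\Pi^\pi(A)>0$ for some variant satisfying (B2) and some design satisfying (B3). If the $\lambda_i$ are uniformly bounded, this design can be chosen with $\pi_{ij}=\pi_i\pi_j$ for all $i\ne j$.*

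The last statement shows that tightening (A5), even to exact factorization, does not permit any weakening of (B1). The theorem follows from a finite-population result that assumes no regularity of the model.

**Theorem 3.2.** *Let $A\subset\mathcal P$ be measurable, let $\eta\in\mathbb R$, and let $E=\{Z_t(A)>e^{-t\eta}\}$.*

*(i) Every design satisfying (B3) has $\Pr(E\mid\mathcal A)\le\Gamma(A,\eta)$.*

*(ii) If all $\pi_i\le1/2$, some design satisfying (B3) has $\Pr(E\mid\mathcal A)\ge\Gamma(A,\eta)/54$.*

*(iii) If also all $\lambda_i\le\Lambda$, some pairwise independent design with marginals $\pi_i$ has $\Pr(E\mid\mathcal A)\ge\Gamma(A,\eta)/\{54(2\Lambda+1)\}$.*

## 4 Application

In this section the $X_i$ are identically distributed, and $h=d_N(P,P_0)$ is the ordinary Hellinger distance. We call $m$ an *effective sample size* if

$$\frac1{N^2}\sum_i\mathbb E[\lambda_i\mid X_i=x]\le\frac1m\quad\text{for }P_0\text{-almost every }x, \tag{5}$$

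and we assume $m\to\infty$. Condition (5) allows unbounded weights. Under (A4) and (A5) it holds with $m=N/(2\gamma+C_3)$. When $m\xi^2\ge1$, the set $B$ contains the usual neighborhood

$$B_0(\xi)=\{P:P_0\log(p_0/p)\le\xi^2,\ P_0\log^2(p_0/p)\le\xi^2\}.$$

The pseudo posterior *contracts at rate $\xi$* if $\mathbb E\,\Pi^\pi(h\ge M\xi)\to0$ for every $M\to\infty$ and every design satisfying (B3).

### 4.1 Hölder models

Let $\mathcal T_j$ be the real trigonometric polynomials on $[0,1)$ of degree less than $2^{j+1}$. Fix $\beta,R>0$. Let $\mathcal P_\beta$ consist of the densities with $\log p=\sum_{j\ge0}f_j$, where $f_j\in\mathcal T_j$ and $\|f_j\|_\infty\le R2^{-j\beta}$. Up to the value of $R$, this is a Hölder–Zygmund ball of log densities. Define

$$r_\beta(m)=\begin{cases}m^{-\beta/(2\beta+1)},&\beta>1/2,\\ m^{-1/4}(\log m)^{1/2},&\beta=1/2,\\ m^{-\beta/2},&\beta<1/2.\end{cases}$$

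**Proposition 4.1.**

*(i) Let $P_0\in\mathcal P_\beta$ and $\xi\ge r_\beta(m)$. For every prior on $\mathcal P_\beta$ satisfying (B2), the pseudo posterior contracts at rate $\xi$. Here (5) may be weakened to $N^{-2}\sum_i\mathbb E\lambda_i\le1/m$.*

*(ii) Let $P_0$ be uniform and $\tau=t=N$. There is $c>0$ such that, for all large $N$,*

$$\mathbb E\,\Pi^\pi\big(h\ge c\,r_\beta(N)\big)\ge c$$

*for some design with $\pi_i=1/2$ and $\pi_{ij}=1/4$, and some prior on $\mathcal P_\beta$ that has mass $1/2$ at $P_0$ and $\exp\{O(\log^2N)\}$ atoms.*

The example in (ii) satisfies (A1)–(A6) with $\xi=CN^{-1/2}\log N$. Take the sieve to be the support of the prior, and take $N=2^\nu$, so that $n/N\to1/2$ almost surely. The sample-weighted distance equals $(2n/N)^{1/2}h$. The conclusion of Savitsky and Toth therefore fails by a power of $N$.

The rate $m^{-\beta/2}$ is the one that Birgé and Massart (1993) found for minimum contrast estimators over rough classes.

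### 4.2 Gaussian process priors

Because $\Gamma$ depends on the prior, particular priors can do better than this worst case. Let $V$ be a centered Gaussian element of $C(\mathcal X)$, where $\mathcal X$ is a compact metric space with a probability measure $\mu$. Put $p_v=e^v/\int e^vd\mu$. Suppose $p_0=p_{v_0}$, with $v_0$ continuous and $\|v_0\|_\infty<L$. Let $\Pi$ be the law of $p_V$ given $\|V\|_\infty\le L$.

**Proposition 4.2.** *Suppose $t=O(m)$, $t\xi^2\to\infty$ and $\Pr(\|V-v_0\|_\infty\le\xi)\ge e^{-t\xi^2}$. Then the pseudo posterior contracts at rate $\xi$.*

This small-ball condition is the one that gives the rate for $t$ independent observations (van der Vaart and van Zanten 2008). For their Riemann–Liouville type process of order $\beta$, and $v_0\in C^\beta[0,1]$, it holds with $\xi\asymp t^{-\beta/(2\beta+1)}$. Taking $t\asymp m$ gives the minimax rate for every $\beta>0$.

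### 4.3 Normal mixtures

Let $p_{G,\sigma}$ be the location mixture of $N(z,\sigma^2)$ densities on $\mathbb R$ with mixing distribution $G$. Fix a prior on $(G,\sigma)$.

**Proposition 4.3.** *Suppose $\int e^{b/\sigma}d\Pi<\infty$ and $p_0(x)\le Ce^{-b|x|}$ for some $b,C>0$. If $t\le m/(\log m)^4$ and $\Pi(B_0(\xi))\ge e^{-C_0t\xi^2}$, then the pseudo posterior contracts at rate $\xi$.*

No entropy condition is placed on $G$. For example, let $G$ follow a Dirichlet process with Gaussian base measure, and let $1/\sigma$ be independently gamma distributed. Let $k$ be the largest integer strictly below $\beta$. In addition to the tail bound, suppose that

$$|p_0^{(k)}(x+y)-p_0^{(k)}(x)|\le L(x)e^{Cy^2}|y|^{\beta-k}.$$

Suppose also that, for some $\epsilon>0$, the functions $(L/p_0)^{(2\beta+\epsilon)/\beta}$ and $(|p_0^{(j)}|/p_0)^{(2\beta+\epsilon)/j}$, $1\le j\le k$, are $P_0$-integrable. Theorem 4 of Shen, Tokdar and Ghosal (2013) then gives the prior mass condition with

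$$\xi\asymp t^{-\beta/(2\beta+1)}(\log t)^{(3\beta+1)/(2\beta+1)}.$$

The single choice $t=\lfloor m/(\log m)^4\rfloor$ thus attains $m^{-\beta/(2\beta+1)}$, up to logarithms, for all $\beta$.

## 5 Discussion

When a design is known only through its variances, a Hilbert–Schmidt bracketing functional determines which models and priors can be trusted. Arbitrary priors on rough models can lose a power of the sample size. The priors of Sections 4.2 and 4.3 keep their rates, up to logarithms in the second case, with the effective sample size in place of $N$.

The converse has two restrictions. It assumes $\pi_i\le1/2$, which the upper bounds do not. It also concerns variants of the prior: (B1) is the exact condition on the part of the prior far from the truth, when only (B2) is known about the part near the truth. A particular prior and design may contract without it.

Our rates use $M\to\infty$, and (4) gives the bound for fixed $M$. We have not determined whether the conditioning in Proposition 4.2 or the logarithmic tempering in Proposition 4.3 can be removed.

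## Appendix A: Proof of Theorems 3.1 and 3.2

Fix the population. Let $\mathcal W=\prod_i[0,1/\pi_i]$. Its vertex set $\mathcal V$ contains all possible values of $W$. Define

$$\mathcal B=\Big\{w\in\mathcal W:\int_Ae^{t\mathbb P^w\ell_P}d\Pi>e^{-t\eta}\Big\},$$

$$\mathcal G(\Phi,F)=\{w\in\mathcal W:\|(\mathbb P^w-\mathbb P_N)\Phi\|\le1,\ \mathbb P^wF\le1\}.$$

Then $E=\{W\in\mathcal B\}$.

**Proof of Theorem 3.2.** (i) By Lemma B.1, a valid pair has $\mathcal G\cap\mathcal B=\emptyset$. Applying (1) to each coordinate of $\Phi$ gives

$$\mathbb E\big[\|(\mathbb P_N^\pi-\mathbb P_N)\Phi\|^2\mid\mathcal A\big]\le N^{-2}\sum_i\lambda_i\|\Phi_i\|^2.$$

If $\mathbb P_N^\pi F>1$, then $\sum_i\delta_i\min\{F_i/(N\pi_i),1\}\ge1$. This sum has conditional mean $\sum_i\min(F_i/N,\pi_i)$. Two applications of Markov's inequality give $\Pr(W\notin\mathcal G\mid\mathcal A)\le\operatorname{size}(\Phi,F)$, which proves (i).

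(ii) Lemma B.2 gives $\Gamma\le18\min(\kappa,1)$ and a design with $\Pr(E\mid\mathcal A)\ge\min(\kappa,1)/3$.

(iii) Apply Lemma B.3 to the design in (ii). ∎

**Proof of Theorem 3.1.** (i) Assume $\Pi(B)>0$ and put $\bar\ell=\int_B\ell_P\,d\Pi/\Pi(B)$. As in Ghosal, Ghosh and van der Vaart (2000), Jensen's inequality gives

$$Z_\tau(\mathcal P)\ge\Pi(B)\exp(\tau\,\mathbb P_N^\pi\bar\ell).$$

The mean of $\mathbb P_N^\pi\bar\ell$ is at least $-\xi^2$. Condition on $\mathcal A$, and use (1), the independence of the $X_i$ and $\lambda_i\ge2$, to obtain

$$\operatorname{Var}(\mathbb P_N^\pi\bar\ell)\le N^{-2}\sum_i\mathbb E[(\lambda_i+1)\bar\ell_i^2]\le\tfrac32\xi^4.$$

Since $\eta/2-\xi^2\ge\eta/4$, Chebyshev's inequality gives $\Pr(\mathbb P_N^\pi\bar\ell<-\eta/2)\le24\xi^4/\eta^2$.

Outside $E$, and for $\tau\le t$, Hölder's inequality gives $Z_\tau(A)\le Z_t(A)^{\tau/t}\le e^{-\tau\eta}$. Outside both exceptional events, and when $\tau\in[t/4,t]$, we therefore have $\Pi^\pi(A)\le e^{-t\eta/8}/\Pi(B)$. Theorem 3.2(i) now gives (4).

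(ii) The numerator for $\widetilde\Pi$ at scale $t$ is at most $e^{C't\xi^2}Z_t(A)$. Hence (4) holds for $\widetilde\Pi$ with first term $\mathbb E\,\Gamma(A,\eta+C'\xi^2)$. Take $\eta=C\xi^2$ with $C>\max(4,8C_0)$. Then

$$\limsup\mathbb E\,\widetilde\Pi^\pi(A)\le24/C^2+e^{-(C/8-C_0)}.$$

Let $C\to\infty$.

(iii) Choose $C$ with $\limsup\mathbb E\,\Gamma(A,C\xi^2)>0$. Restrict $\Pi$ to $A$, add an atom of mass $e^{-Ct\xi^2}$ at $P_0$, and normalize to obtain $\widetilde\Pi$. The normalizing constant lies in $[e^{-Ct\xi^2},2]$, so $\widetilde\Pi$ is a variant satisfying (B2). On the event $Z_t(A)>e^{-Ct\xi^2}$,

$$\widetilde\Pi^\pi(A)=\frac{Z_t(A)}{Z_t(A)+e^{-Ct\xi^2}}\ge\frac12.$$

Parts (ii) and (iii) of Theorem 3.2 supply the designs. A pairwise independent design satisfies (B3) by Example 2. ∎

## Appendix B: Enabling Lemmas

The first lemma expresses validity in terms of weight vectors.

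**Lemma B.1.** *A pair is valid if and only if $\mathcal G\cap\mathcal B=\emptyset$. Moreover, for each $w\in\mathcal B$ there is $f\in[-\infty,\infty)^N$, with $\mathbb P^wf$ finite, such that every $w'\in\mathcal W$ with $\mathbb P^{w'}f\ge\mathbb P^wf$ lies in $\mathcal B$.*

*Proof.* We use the Gibbs variational formula

$$\frac1t\log\int_Ae^{t\mathbb P^w\ell_P}d\Pi=\sup_{\rho\in\mathcal R(A)}\{\mathbb P^w\ell_\rho-\mathrm{KL}(\rho\|\Pi)/t\}. \tag{6}$$

The inequality "$\ge$" is Jensen's. For "$\le$", take $d\rho\propto e^{t\mathbb P^w\ell_P}d\Pi$ on $A\cap\{\max_i\ell_{P,i}\le k\}$ and let $k\to\infty$. The second claim follows by taking $f=\ell_\rho$ for a $\rho$ whose term in (6) exceeds $-\eta$.

By (6), the first claim follows once we show

$$U(f)=\sup_{w\in\mathcal G}\mathbb P^wf. \tag{7}$$

First let $f$ be finite. Let $\mathcal W_0$ be the face of $\mathcal W$ on which $w_i=0$ whenever $F_i=\infty$. For $w\in\mathcal W_0$, $a\in\operatorname{span}(\Phi_i)$ and $c>0$, consider

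$$\mathbb P^wf+\|a\|-(\mathbb P^w-\mathbb P_N)u_a+c(1-\mathbb P^wF).$$

Its infimum over $(a,c)$ is $\mathbb P^wf$ on $\mathcal G$ and $-\infty$ elsewhere. Its maximum over $w$ is

$$\mathbb P_Nu_a+\|a\|+c+\frac1N\sum_i\frac{(f_i-u_{a,i}-cF_i)_+}{\pi_i}.$$

It is continuous, affine in $w$ and convex in $(a,c)$, and $\mathcal W_0$ is compact and convex. The minimax theorem gives (7).

For general $f$, apply this to $f^k=\max(f,-k)$. Every bracket for $f$ is a bracket for $f^k$ when $k$ is large, so $U(f^k)\downarrow U(f)$. For each $y$, the sets $\{w\in\mathcal G:\mathbb P^wf^k\ge y\}$ are compact and decreasing. Hence the right side of (7) also passes to the limit. ∎

The next lemma constructs a harmful design and a valid pair from the same optimization problem.

**Lemma B.2.** *Suppose all $\pi_i\le1/2$. There are a number $\kappa\ge0$, a design satisfying (B3) with $\Pr(W\in\mathcal B\mid\mathcal A)\ge\min(\kappa,1)/3$, and a valid pair of size at most $18\kappa$.*

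*Proof.* Let $\Sigma=\operatorname{diag}(\lambda_i)$. Let $\kappa$ be the largest total mass of a nonnegative measure $q$ on $\mathcal B\cap\mathcal V$ subject to

$$\sum_wq(w)\,w\le\mathbf 1,\qquad\sum_wq(w)(w-\mathbf 1)(w-\mathbf 1)^\top\preceq\Sigma. \tag{8}$$

The feasible set is compact, because $|w_i-1|\ge1$ on $\mathcal V$. Both constraints are strict at $q=0$. Strong duality therefore gives $b\in[0,\infty)^N$ and $Q\succeq0$ with $\sum_ib_i+\sum_i\lambda_iQ_{ii}=\kappa$ and

$$\phi(w):=b^\top w+(w-\mathbf 1)^\top Q(w-\mathbf 1)\ge1\quad\text{on }\mathcal B\cap\mathcal V. \tag{9}$$

*The design.* Take the maximizer $q$ of least Euclidean norm. For each of the finitely many possible sets $\mathcal B\cap\mathcal V$, it is a semialgebraic function of $(\pi_i,\lambda_i)_i$. It is therefore $\mathcal A$-measurable.

Let $q'=q/\{3\max(1,\kappa)\}$, which has mass $\alpha=\min(\kappa,1)/3$. Put

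$$y=\sum_wq'(w)(w-\mathbf 1),\qquad\bar w=\mathbf 1-\frac y{1-\alpha}=\frac{\mathbf 1-\sum_wq'(w)w}{1-\alpha}\in[0,3/2]^N.$$

Select each $w$ with probability $q'(w)$. With the remaining probability $1-\alpha$, select units independently with probabilities $\pi_i\bar w_i\le3/4$. Then $W$ has mean $\mathbf 1$.

Cauchy–Schwarz gives $yy^\top\preceq\alpha\Sigma/3$. Also $(1-\alpha)\bar w_i\le1$ and $1/\pi_i\le\lambda_i/2$. Consequently

$$\operatorname{Cov}(W)\preceq\frac\Sigma3+\frac{yy^\top}{1-\alpha}+(1-\alpha)\operatorname{diag}\Big(\frac{\bar w_i}{\pi_i}\Big)\preceq\Big(\frac13+\frac16+\frac12\Big)\Sigma=\Sigma.$$

So (B3) holds, and $W\in\mathcal B$ with probability at least $\alpha$.

*The pair.* Put $e_i=b_i+Q_{ii}/\pi_i$, so that $\sum_ie_i\le\kappa$. Choose $\Phi$ with $\langle\Phi_i,\Phi_j\rangle=9N^2Q_{ij}$. Set $F_i=9Ne_i$ if $9e_i\le\pi_i$, and $F_i=\infty$ otherwise. The size of this pair is at most $9\kappa+9\kappa$.

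Suppose, for a contradiction, that $w\in\mathcal G\cap\mathcal B$. Then

$$(w-\mathbf 1)^\top Q(w-\mathbf 1)\le\tfrac19,\qquad e^\top w\le\tfrac19,\qquad e_i/\pi_i\le\tfrac19\ \text{ whenever }w_i>0.$$

Let $f$ be given by Lemma B.1. It is finite on the support of $w$. On $\mathcal W$ define

$$\Psi(x)=\phi(x)+2\sum_iQ_{ii}\,x_i(1/\pi_i-x_i)\ \ge\ \phi(x).$$

Then $\Psi(w)\le\frac19+2e^\top w\le\frac13$.

Start from $x=w$. Suppose two coordinates $i,j$ of $x$ lie strictly inside their intervals. Choose $z\ne0$ supported on $\{i,j\}$ with $f_iz_i+f_jz_j=0$. The function $s\mapsto\Psi(x+sz)$ is concave, because its leading coefficient is

$$z^\top Qz-2Q_{ii}z_i^2-2Q_{jj}z_j^2\le0.$$

We can therefore move to one endpoint of the segment $\mathcal W\cap(x+\mathbb Rz)$ without increasing $\Psi$. This move preserves $\mathbb P^xf$, does not enlarge the support, and reduces the number of interior coordinates.

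Repeat until at most one interior coordinate $i$ remains. If one remains, move it to an endpoint in a direction that does not decrease $\mathbb P^xf$. The resulting vertex $w'$ lies in $\mathcal B$. The last move has length at most $1/\pi_i$, and $b_i/\pi_i+Q_{ii}/\pi_i^2=e_i/\pi_i\le1/9$. Hence

$$\phi(w')\le2\phi(x)+\tfrac29\le\tfrac89,$$

which contradicts (9). Thus $\mathcal G\cap\mathcal B=\emptyset$, and the pair is valid. ∎

**Lemma B.3.** *Suppose $\pi_i\le1/2$ and $\lambda_i\le\Lambda$ for all $i$. Every design satisfying (B3) is a mixture component, of weight $1/(2\Lambda+1)$, of a pairwise independent design with the same marginals.*

*Proof.* Let $H$ be $\operatorname{Cov}(W)/(2\Lambda)$ with its diagonal set to zero. Both $\operatorname{Cov}(W)$ and its diagonal part lie between $0$ and $\Lambda\,\mathrm{Id}$, so $\|H\|_{\rm op}\le1/2$.

In this proof, $\pi$ without a subscript is the circle constant. Let $S_{ij}=\sin(\pi H_{ij}/2)$. The operator norm is submultiplicative for entrywise products, so $\|S\|_{\rm op}\le\sinh(\pi/4)<1$. Thus $\mathrm{Id}-S$ is a correlation matrix.

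Let $\varepsilon$ be the vector of signs of a centered Gaussian vector with this correlation matrix. The arcsine formula gives $\mathbb E\varepsilon_i\varepsilon_j=-H_{ij}$ for $i\ne j$. Given $\varepsilon$, select units independently with probabilities $\pi_i(1+\varepsilon_i)$. This design has marginals $\pi_i$, and its weights have covariances $-H_{ij}$.

Mix the original design with this one in the proportions $1:2\Lambda$. All off-diagonal covariances cancel. ∎

The last lemma bounds $\Gamma$ in the setting of Section 4. We now regard $\ell_P$ and $\ell_\rho$ as functions on $\{p_0>0\}$, and put

$$D(\rho)=\int h^2d\rho+\mathrm{KL}(\rho\|\Pi)/t.$$

For $\rho$ supported on $A$, we have $D(\rho)\ge r^2$.

**Lemma B.4.** *Let $\Phi(x)$ be a measurable map into a separable Hilbert space, let $u_a(x)=\langle a,\Phi(x)\rangle$, and let $F(x)\ge0$ be finite and measurable. Suppose that for every $\rho$ on $A$ with $D(\rho)<\infty$ there are $a$ and $c\ge0$ such that*

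$$\ell_\rho\le u_a+cF,\qquad P_0u_a+\int h^2d\rho+2\|a\|+c\le D(\rho)/2. \tag{10}$$

*Then $\mathbb E\,\Gamma(A,r^2/2)\le2P_0\|\Phi\|^2/m+P_0F$.*

*Proof.* We may assume $P_0\|\Phi\|^2<\infty$. By (5), the pair $(\Phi(X_i),F(X_i))_i$ has expected size at most $P_0\|\Phi\|^2/m+P_0F$. Condition (5) also gives $m\le N$. So $\|(\mathbb P_N-P_0)\Phi\|\le1$ except on an event of probability at most $P_0\|\Phi\|^2/m$. Off that event,

$$U(\ell_\rho)\le P_0u_a+2\|a\|+c\le\mathrm{KL}(\rho\|\Pi)/t-D(\rho)/2,$$

so the pair is valid for $(A,r^2/2)$. ∎

## Appendix C: Proofs for Section 4

By Theorem 3.1, it suffices for each upper bound to check (B2) and to show that $\mathbb E\,\Gamma(A,r^2/2)\to0$ whenever $r/\xi\to\infty$. Since $\xi\to0$, we may assume $r\to0$. We use the elementary bounds

$$\ell_P\le2(\sqrt{p/p_0}-1),\qquad P_0\ell_P\le-h^2,\qquad P_0\ell_P^2\le4e^{\|\ell_P\|_\infty}h^2. \tag{11}$$

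When $\Pi$ is the image of a prior on parameters, $\rho$ lifts to the parameter space with the same relative entropy. Below, $C$ is a constant that may change from line to line, and $K$ is a large constant chosen last.

### C.1 Proof of Proposition 4.1

(i) Fix $\rho$ on $A$ and put $H^2=\int h^2d\rho\ge r^2$. The sums $\sum_jf_j$ with $f_j\in\mathcal T_j$ and $\|f_j\|_\infty\le2R2^{-j\beta}$ form a compact convex set in the uniform norm. Hence $\ell_\rho$ is such a sum. By (11), $\|\ell_\rho\|_2\le CH$ and $P_0\ell_\rho\le-H^2$.

Let $j_0$ be the least integer with $2^{-j_0\beta}\le r$. Let $J\ge j_0$ be the least integer with $2R\sum_{j>J}2^{-j\beta}\le r^2/8$. Put

$$g_{j_0}=r^2/8+\sum_{j\le j_0}f_j,\qquad g_j=f_j\quad(j_0<j\le J),\qquad u=\sum_{j=j_0}^Jg_j.$$

Then $\ell_\rho\le u\le\ell_\rho+r^2/4$ and $\|g_{j_0}\|_2\le CH$. It follows that $\|g_j\|_2\le C2^{-j\beta}H^2/r^2$ for all $j_0\le j\le J$.

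Let $S=\sum_{j=j_0}^J2^{j(1/2-\beta)}$. Form $\Phi$ by listing, for $j_0\le j\le J$, the standard orthonormal basis of $\mathcal T_j$ multiplied by $s_j$, where $s_j^2=KS2^{-j(\beta+1/2)}/r^4$. Then $u=u_a$, with

$$\|a\|^2=\sum_j\|g_j\|_2^2/s_j^2\le CH^4/K,\qquad\|\Phi(x)\|^2\le CKS^2/r^4.$$

For large $K$ we have $\|a\|\le H^2/8$, so (10) holds with $c=0$ and $F=0$. Therefore

$$\mathbb E\,\Gamma(A,r^2/2)\le\frac{CS^2}{mr^4}.$$

In the three cases, $S$ has order $r^{1-1/(2\beta)}$, $\log(1/r)$ and $r^{2-1/\beta}$, respectively. In each case the bound tends to zero when $r/r_\beta(m)\to\infty$. Since $\|\Phi(x)\|$ is constant in $x$, the proof of Lemma B.4 needs only the averaged form of (5).

(ii) Take $\pi_i=1/2$, $\lambda_i=4$ and $r=c_1r_\beta(N)$, where $c_1\le1$ will be chosen small. The other constants below do not depend on $c_1$. Keep $j_0$ as above, and now let $J=\lfloor\log_2N\rfloor-1$. For fixed $c_1$ we have $2^{j_0}=O(\sqrt N)$, so $j_0\le J$ for large $N$.

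*The prior.* Let $\theta=(k_j,\varepsilon_j)_{j_0\le j\le J}$ range over integers $k_j\in[2^j,2^{j+1})$ and signs $\varepsilon_j$. Put $\chi_j(x)=\varepsilon_j\cos(2\pi k_jx)$ and

$$f_\theta=R\sum_j2^{-j\beta}\chi_j,\qquad g_\theta=\frac13\sum_j(2^j/N)^{1/2}\chi_j,\qquad p_\theta=\frac{e^{f_\theta}}{\int e^{f_\theta}}.$$

Then $\|g_\theta\|_\infty\le1$, $\|f_\theta\|_\infty\le Cr$ and $0\le\log\int e^{f_\theta}\le Cr^2$. For large $N$ we have $p_\theta\in\mathcal P_\beta$, and (11) gives $h(p_\theta,p_0)\ge c_2r$ for some $c_2>0$. There are at most $e^{C\log^2N}$ values of $\theta$.

Let $\Pi$ put mass $1/2$ on $P_0$ and spread the rest uniformly over $\theta$. We apply Theorem 3.2 with $A=\{p_\theta\}$ and $\eta=0$.

*Weights in $\mathcal B$.* Let $I$ be the set of units that have no other population value within circular distance $1/N$. For large $N$,

$$\Pr(i\in I\mid X_i)=(1-2/N)^{N-1}\ge1/9.$$

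Define $w_i^\theta=1+g_\theta(X_i)1\{i\in I\}\in[0,2]$. By orthogonality of the $\chi_j$,

$$\mathbb E\,\mathbb P^{w^\theta}f_\theta\ge\frac R{54\sqrt N}\sum_{j=j_0}^J2^{j(1/2-\beta)}\ge\frac{c_3r^2}{c_1}$$

for some $c_3>0$. The last inequality uses the first term of the sum if $\beta>1/2$, all its terms if $\beta=1/2$, and its last term if $\beta<1/2$.

Changing one $X_i$ changes at most five summands of $\mathbb P^{w^\theta}f_\theta$: its own, two near its old position and two near its new position. Each changes by at most $Cr/N$. The Efron–Stein inequality bounds the variance by $Cr^2/N=o(r^4)$.

For small $c_1$, it follows that $\mathbb P^{w^\theta}\ell_{p_\theta}\ge r^2$ with probability tending to one, uniformly in $\theta$. This inequality implies $w^\theta\in\mathcal B$, since $Nr^2/\log^2N\to\infty$. By Markov's inequality, with probability tending to one the population is such that $w^\theta\in\mathcal B$ for more than half of the $\theta$. Fix such a population.

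*No small pair is valid.* The large sieve inequality (Montgomery and Vaughan 1973), in its dual form, states that points $x_i$ separated by at least $1/N$ modulo one satisfy

$$\sum_{k=1}^N\Big|\sum_ia_ie^{2\pi\sqrt{-1}\,kx_i}\Big|^2\le2N\sum_i|a_i|^2.$$

Take a pair of size less than $1/2$. Then $\mathbb P_NF<1/2$, so $\mathbb P^{w^\theta}F\le1$ for all $\theta$. The average over $\theta$ of $\|(\mathbb P^{w^\theta}-\mathbb P_N)\Phi\|^2$ is

$$\frac1{9N^3}\sum_{k=2^{j_0}}^{2^{J+1}-1}\Big\|\sum_{i\in I}\cos(2\pi kX_i)\Phi_i\Big\|^2\le\frac2{9N^2}\sum_i\|\Phi_i\|^2\le\frac1{36}.$$

Thus $w^\theta\in\mathcal G$ for more than half of the $\theta$. So $\mathcal G$ meets $\mathcal B$, and the pair is not valid. Hence $\Gamma(A,0)\ge1/2$.

Theorem 3.2(iii) gives a pairwise independent design with $\Pr(Z_N(A)>1)\ge1/972-o(1)$. On that event $\Pi^\pi(A)\ge2/3$. ∎

### C.2 Proof of Proposition 4.2

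If $\|v-v_0\|_\infty\le\xi$ and $\xi$ is small, then $\|v\|_\infty\le L$ and $|\ell_{p_v}|\le2\xi$. Since $-P_0\ell=P_0(e^\ell-1-\ell)$, this gives $p_v\in B_0(2\xi)$. So (B2) holds with $2\xi$ in place of $\xi$.

Let $\mathbb H$ be the Cameron–Martin space of $V$. Choose an orthonormal basis $(f_j)$ of $\mathbb H$ that is orthogonal in $L_2(P_0)$, and put $\omega_j=P_0f_j^2$. Anderson's inequality gives $\Pr(\|V\|_\infty\le\xi)\ge e^{-t\xi^2}$, so

$$\prod_j(1+t\omega_j)^{-1/2}=\mathbb E\,e^{-tP_0V^2/2}\ge e^{-3t\xi^2/2}.$$

Hence

$$\sum_j\frac{t\omega_j}{1+t\omega_j}\le\sum_j\log(1+t\omega_j)\le3t\xi^2. \tag{12}$$

Lift $\rho$ to the path space and let $\bar v$ be its mean. Its relative entropy with respect to the unconditioned Gaussian law is at most $\mathrm{KL}(\rho\|\Pi)+t\xi^2\le tD(\rho)$. For every continuous linear functional $\zeta$, the variational inequality gives

$$\zeta(\bar v)-\tfrac12\operatorname{Var}\zeta(V)\le tD(\rho).$$

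Taking the supremum over $\zeta$ shows that $\bar v\in\mathbb H$ and $\|\bar v\|_{\mathbb H}^2\le2tD(\rho)$. Also $\ell_\rho=\bar v-v_0+c_\rho$ for a constant with $|c_\rho|\le2L$.

For $a=(v,a_1,a_2)\in\mathbb H\times\mathbb R^2$, put $u_a=v+a_1v_0+a_2$ and

$$\|a\|^2=\frac{r^2}K\Big\{P_0u_a^2+\frac{\|v\|_{\mathbb H}^2}t+\xi^2(a_1^2+a_2^2)\Big\}.$$

Point evaluations are continuous in this Hilbert norm, so $u_a(x)=\langle a,\Phi(x)\rangle$ for some $\Phi$.

For $a=(\bar v,-1,c_\rho)$ we have $u_a=\ell_\rho$. By (11), $\|a\|^2\le Cr^2D(\rho)/K\le CD(\rho)^2/K$. Thus (10) holds for large $K$, with $c=0$ and $F=0$.

The quantity $P_0\|\Phi\|^2$ is the sum of $P_0u_a^2$ over any orthonormal basis. Use the normalized vectors $(f_j,0,0)$, completed by two further vectors. By (12),

$$P_0\|\Phi\|^2\le K(3t\xi^2+2)/r^2.$$

Lemma B.4 gives $\mathbb E\,\Gamma(A,r^2/2)\le Ct\xi^2/(mr^2)\to0$. ∎

### C.3 Proof of Proposition 4.3

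Since $m\xi^2\ge t\xi^2\ge1$ for large $m$, condition (B2) holds.

*Smoothness of square roots.* We first show that, for all $G$, $\sigma$ and $k\ge1$,

$$\|(\sqrt{p_{G,\sigma}})^{(k)}\|_2\le(3k^{3/2}/\sigma)^k. \tag{13}$$

By scaling, take $\sigma=1$. Write $X=Y+Z$, with $Y\sim G$ and $Z$ an independent standard normal variable. Then $(p^{(j)}/p)(X)=(-1)^j\mathbb E[\mathrm{He}_j(Z)\mid X]$, where $\mathrm{He}_j$ is the Hermite polynomial of degree $j$. Gaussian hypercontractivity states that $\|\mathrm{He}_j(Z)\|_q\le(q-1)^{j/2}\sqrt{j!}$ for $q\ge2$. Therefore

$$\|p^{(j)}/p\|_{L_{2k/j}(p)}\le(2k)^{j/2},\qquad1\le j\le k.$$

Expanding the square root of the Taylor series of $p$ gives

$$(\sqrt p)^{(k)}=k!\sqrt p\,\sum_{l=1}^k\binom{1/2}l\sum_{\substack{j_1+\dots+j_l=k\\ j_1,\dots,j_l\ge1}}\ \prod_{i=1}^l\frac{p^{(j_i)}}{j_i!\,p}.$$

There are $2^{k-1}$ products. By Hölder's inequality, each has $L_2(p)$ norm at most $(2k)^{k/2}$. This proves (13).

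*A Sobolev bound.* Let $k=\lceil\log m\rceil\ge4$ and $s=1/2+1/k$. Let $\|\cdot\|_{H^s}$ be the Sobolev norm on $\mathbb R$ with Fourier weight $(1+\omega^2)^s$. Point evaluation on $H^s$ has squared norm at most $C\int(1+\omega^2)^{-s}d\omega\le Ck$.

By the prior mass condition and the exponential moment of $1/\sigma$, the set $B_0(\xi)$ contains a mixture $p_1$ with $1/\sigma_1\le Ct\xi^2$. For $P\in A$, put

$$\psi=\sqrt p-\sqrt{p_1},\qquad z=1+1/\sigma+1/\sigma_1.$$

Then $\|\psi\|_2\le2h$, and (13) gives $\|\psi\|_{H^k}\le(Ck^{3/2}z)^k$. Interpolating, and using $h\ge m^{-1/2}$,

$$\|\psi\|_{H^s}\le(2h)^{1-s/k}(Ck^{3/2}z)^s\le Ck^{3/4}hz^{1/2+1/k}\le Ck^{3/4}\sqrt t\,(h^2+z/t).$$

For the last step, if $z\le m^2$ then $z^{1/k}\le e^2$, and we apply the arithmetic–geometric mean inequality. If $z>m^2$, then $z^{1/2+1/k}\le z^{3/4}\le z/\sqrt t$.

The variational inequality gives

$$b\int\sigma^{-1}d\rho\le\mathrm{KL}(\rho\|\Pi)+\log\int e^{b/\sigma}d\Pi,$$

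so $\int z\,d\rho\le CtD(\rho)$. Hence $\bar\psi=\int\psi\,d\rho$ satisfies

$$\|\bar\psi\|_{H^s}\le Ck^{3/4}\sqrt t\,D(\rho). \tag{14}$$

*The brackets.* Let $I=\{|x|\le(4/b)\log m\}$, so that $\int_{I^c}\sqrt{p_0}\le Cm^{-2}$. Let $y=2(\sqrt{p_1/p_0}-1)$, so that $P_0y^2\le4\xi^2$. For $a=(f,\alpha)\in H^s\times\mathbb R$, define

$$u_a=1_I\Big(\frac{2f}{\sqrt{p_0}}+\alpha y\Big),\qquad\|a\|^2=\frac{\|f\|_{H^s}^2}{Kk^{3/2}t}+\frac{\alpha^2r^4}K,\qquad F=\frac{Kt\,1_{I^c}}{\sqrt{p_0}}.$$

Take $a=(\bar\psi,1)$. On $I$, (11) gives $\ell_\rho\le u_a$. Off $I$, the bound $p\le z$ gives $\ell_P\le2z/\sqrt{p_0}$. So $\ell_\rho\le u_a+cF$ with $c=CD(\rho)/K$.

By (14), $\|a\|^2\le CD(\rho)^2/K$. Also, for large $m$,

$$P_0u_a+\int h^2d\rho\le2P_0(I^c)\le D(\rho)/8.$$

Thus (10) holds for large $K$. Finally,

$$P_0\|\Phi\|^2\le CK\big(k^{5/2}t\,|I|+\xi^2/r^4\big),\qquad P_0F\le CKt/m^2.$$

Lemma B.4 yields

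$$\mathbb E\,\Gamma(A,r^2/2)\le C\Big\{\frac{t(\log m)^{7/2}}m+\frac{\xi^2}{mr^4}+\frac1m\Big\}\to0.\qquad∎$$
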